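# Worst-Case Suboptimality of Value-Prioritized Bidirectional Rollouts with Exact Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidirectional Model-based Policy Optimization (BMPO) trains a critic on rollouts of $k_1$ backward and $k_2$ forward steps, started preferentially from states of high estimated value. Its return bound vanishes when the models are exact and the data are on-policy, but the bound leaves out this preference. In this paper, we show that the guarantee cannot be extended to cover it. We study fixed points in finite stochastic environments with exact models, stationary on-policy replay, a tabular critic and vanishing exploration. Returns are normalized to $[0,1]$. For fixed $k_1\ge2$ and $k_2\ge1$, every fixed positive, continuous, strictly increasing priority has worst-case suboptimality tending to $1$ as the horizon $H$ grows. For $k_1=k_2=1$, an affine priority keeps it below $1/4$ at every horizon. For BMPO's Boltzmann priority with $\beta\le1/H$ and $k_1\le\sqrt H$, we determine the worst case up to absolute constants. In this range, at fixed rollout lengths, it vanishes exactly when $\beta=o(H^{-1})$ if $k_1=1$, when $\beta=o(H^{-7/6})$ if $k_1=k_2\ge2$, and when $\beta=o(H^{-5/4})$ otherwise.

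## 1 Introduction

Model-based reinforcement learning replaces part of an agent's real experience with simulated transitions. Its guarantees usually charge for two things: the error of the model, and the distance between the current policy and the policy that collected the data (Janner et al., 2019).

Lai et al. (2020) reduced the first charge by simulating in both directions. Their algorithm, BMPO, runs $k_1$ steps backward and $k_2$ steps forward from a real state. The coefficient of the model error in their bound is $\max(k_1,k_2)$ instead of $k_1+k_2$. The algorithm also draws the starting state with probability proportional to $e^{\beta V(s)}$. This choice helps in their experiments, but it does not enter their analysis.

In this paper, we ask what guarantee is possible once it does. We make the models exact and the replay data on-policy, so that both charges are zero. We then measure how far a fixed point of the tabular algorithm can be from optimal.

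Intuitively, one backward step makes the critic optimistic, because transitions into valuable states are overrepresented. The bias is proportional to the variance of the next value. A bounded value function has bounded total variance, so this bias does not grow with the horizon.

A second backward step adds a different effect. The weight of a transition now depends on what the current policy does *afterwards*. Two successors of equal value can receive different weights if the policy takes a gamble at one of them. A better policy that declines the gambles can meet such a pair at every step, and the weights can hide its progress each time.

From this observation we obtain three results in the idealized setting.

- For fixed $k_1\ge2$ and $k_2\ge1$, every fixed positive, continuous, strictly increasing priority can lose almost the entire return at long horizons (Theorem 5.1).
- For the Boltzmann priority with $\beta\le1/H$ and $k_1\le\sqrt H$, we give matching upper and lower bounds (Theorem 5.2). They reveal a cancellation at $k_1=k_2$.
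- For $k_1=k_2=1$ and an affine priority, we find the exact long-horizon loss, which is below $1/4$ (Theorem 5.3).

Each lower bound has an environment in which every sufficiently greedy fixed point fails at a designated state.

## 2 Related Work

Janner et al. (2019) bounded the return discrepancy of forward branched rollouts, and Lai et al. (2020) extended the analysis to two directions. Pan and Lin (2022) accounted for the divergence of the backward policy. Hu et al. (2026) retained Boltzmann starting states and proved a maximum-of-two-lengths bound for latent models. Lobel and Parr (2024) gave a tight simulation lemma. All of these bounds vanish when their model and policy errors vanish.

Backward simulation from valuable states goes back to Edwards et al. (2018) and Goyal et al. (2018). Van Hasselt et al. (2019) and Chelu et al. (2020) compared forward and backward planning, and the latter emphasized that backward models depend on the policy. Our upper bound uses the total-variance technique familiar from sample complexity analysis (Azar et al., 2013).

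The closest earlier idea is that selecting data by outcome biases learning under stochastic dynamics. Schaul et al. (2016) corrected this bias in prioritized replay by importance weighting. It also appears as optimism in control as inference (Levine, 2018) and as hindsight bias in goal relabeling (Schramm et al., 2022). The one-step optimism described above is an instance of this known effect. Our work adds two things: (1) a separate effect of longer backward rollouts, which can be pessimistic and grows with the horizon, and (2) tight bounds when the priority is computed from the biased critic itself.

## 3 Preliminaries

### 3.1 Reinforcement Learning

We consider finite Markov decision processes (MDPs) with transitions $p(s'|s,a)$, rewards $r(s,a)\in[0,1]$ and horizon $H=1/(1-\gamma)\ge2$. Values are normalized:

$$V^\pi(s)=(1-\gamma)\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad V^*=\max_\pi V^\pi .$$

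For a function $g$ of the state, $pg(s,a)$ is its mean under $p(\cdot|s,a)$. Covariances under this law are written $\mathrm{Cov}_{s,a}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

### 3.2 Bidirectional Rollouts

In these units, the return discrepancy bound of Lai et al. (2020, Theorem 5.1) is

$$2\big[\gamma^{k_1+k_2+1}H\epsilon_\pi+\gamma^{k_1+k_2}\epsilon_\pi+\max(k_1,k_2)\epsilon_m\big],\tag{1}$$

where $\epsilon_m$ is the model error and $\epsilon_\pi$ is the policy shift. We work under the following conditions, which make both zero.

- The policy $\pi$ gives every action positive probability, and its state chain $P$ is irreducible.
- Replay follows the stationary law $\mu$ of $P$.
- A forward step uses $\pi$ and $p$.
- A backward step from $s'$ produces $(s,a)$ with probability $\mu(s)\pi(a|s)p(s'|s,a)/\mu(s')$. We write $P^\leftarrow$ for the resulting state chain.

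A *priority* is a continuous, strictly increasing function $\omega:[0,1]\to(0,\infty)$. Given a critic $V$, rollouts start at $s$ with probability proportional to $\mu(s)w(s)$, where $w(s)=\omega(V(s))$. BMPO applies $\beta$ to unnormalized values, so its priority is

$$\omega(v)=e^{bv},\qquad b=\beta H.$$

As in BMPO, all simulated transitions enter one buffer with equal weight. We omit the entropy bonus and model predictive control. Throughout, $k_1\ge1$, $k_2\ge0$ and $\lambda=k_1/(k_1+k_2)$.

## 4 Fixed-Point Framework

### 4.1 Dynamics Seen by the Critic

Define the average future and past priorities

$$u=\frac1{k_1}\sum_{j=0}^{k_1-1}P^jw,\qquad f=\frac1{k_2}\sum_{j=0}^{k_2-1}(P^\leftarrow)^jw,$$

with $f=w$ if $k_2=0$.

A rollout has the law of a stationary trajectory reweighted by $w(s_0)$. The transition ending $j$ steps before $s_0$ therefore has weight $\mu(s)\pi(a|s)p(s'|s,a)P^jw(s')$. The transition beginning $j$ steps after $s_0$ has weight $\mu(s)\pi(a|s)p(s'|s,a)(P^\leftarrow)^jw(s)$. Summing over $j$ and conditioning on $(s,a)$ gives the transition law in the buffer:

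$$\tilde p(s'|s,a)=p(s'|s,a)\,\frac{\lambda u(s')+(1-\lambda)f(s)}{Z(s,a)},\qquad Z=\lambda\,pu+(1-\lambda)f.\tag{2}$$

A tabular critic with unlimited simulated data has the target

$$Q=(1-\gamma)r+\gamma\tilde pV=(1-\gamma)r+\gamma pV+\frac{\gamma\lambda}{Z}\mathrm{Cov}_{s,a}(V,u).\tag{3}$$

### 4.2 Fixed Points

A pair $(\pi,V)$, with $V$ taking values in $[0,1]$, is a *$\zeta$-greedy fixed point* if at every state

$$V(s)=\sum_a\pi(a|s)Q(s,a),\qquad \max_aQ(s,a)\le V(s)+\zeta .$$

Its *loss* at $s$ is $V^*(s)-V^\pi(s)$. We study

$$L_\omega(H,k_1,k_2)=\lim_{\zeta\downarrow0}\ \sup\ \max_s\big(V^*(s)-V^\pi(s)\big),$$

where the supremum is over finite MDPs and their $\zeta$-greedy fixed points. With constant weights $w$, or without backward steps, $\tilde p=p$ and this quantity is zero.

### 4.3 Hard Environments

Call a finitely supported random variable $X\in[0,1]$ *fair at $v$* if

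$$\mathbb E\big[(\lambda\omega(X)+(1-\lambda)\omega(v))(X-v)\big]=0.$$

The constant $X=v$ is fair, and we call it a *sure exit*. For $y<v<x$, there is exactly one fair law on $\{y,x\}$.

An *exit graph* has finitely many decision states, arranged in layers $0,\dots,T$, with a root $s_*$ in layer $0$. Each decision state $s$ has a level $v_s\in[0,1]$ and at most two actions, both with reward $v_s$.

- **Exit** is always available. It leads to a terminal state with reward $X_s$ per step, where $X_s$ is fair at $v_s$.
- **Continue**, if available, leads to a random decision state in the next layer.

Put

$$U_s=\frac{\omega(v_s)+(k_1-1)\mathbb E\omega(X_s)}{k_1}.$$

The graph is *deceptive* if every continue action satisfies

$$\sum_{s'}p(s'|s,\mathrm{continue})\big(\lambda U_{s'}+(1-\lambda)F\big)(v_{s'}-v_s)<0\quad\text{for all }F\in[\omega(0),\omega(1)].\tag{4}$$

To obtain an irreducible MDP $M_\tau$, give each decision state $s$ a waiting state $s^\circ$ with reward $v_s$. It moves to $s$ with probability $\tau$ and otherwise stays put. Each terminal state restarts with probability $\tau$ and otherwise stays put. A restart leads to $s^\circ$, with $s$ drawn from a full-support law $\nu$. One choice is $\nu_\tau(s)\propto\tau^{-\mathrm{layer}(s)}$.

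## 5 Theoretical Analysis

We first show that in a deceptive graph the agent exits, however profitable it would be to continue. Let $\Delta$ be the optimal value at the root of $M_0$, minus the value $(1-\gamma)v_{s_*}+\gamma\mathbb EX_{s_*}$ of exiting there.

**Lemma 5.1 (Exit Lemma).** *Fix a deceptive exit graph and let $\tau\to0$.*

1. *If $\nu$ is any fixed full-support law, or if $\nu=\nu_\tau$, then for all small $\tau$ there are $\tau$-greedy fixed points of $M_\tau$ whose loss at $s_*$ tends to $\Delta$.*
2. *If $\nu=\nu_\tau$, the loss at $s_*$ tends to $\Delta$ along every choice of $\tau$-greedy fixed points.*

*In both cases $V(s_*)\to v_{s_*}$. In particular, $L_\omega\ge\Delta$.*

*Proof.* See Appendix A.1. ∎

Choosing the graph to suit the priority gives a general impossibility result.

**Theorem 5.1 (Failure of Every Priority).** *Fix $k_1\ge2$, $k_2\ge1$ and any priority $\omega$. Then*

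$$\lim_{H\to\infty}L_\omega(H,k_1,k_2)=1.$$

*Proof.* See Appendix A.2. ∎

The priority can be arbitrarily mild. For example, all weights may lie within one percent of each other. Moreover, the root in this construction has a sure exit, so $V(s_*)-V^\pi(s_*)\to0$. The critic is correct about the return of the current policy, which is nearly $0$, while the optimal return is nearly $1$. Thus no sharpening of a discrepancy bound for the current return can rule out the failure.

For the Boltzmann priority we can give the rate.

**Theorem 5.2 (Tight Bound for Boltzmann Sampling).** *Let $\omega(v)=e^{bv}$ with $0<b\le1$. Let $1\le k_1\le\sqrt H$ and $k_2\ge0$. If $k_1=1$, then $L_\omega\asymp\lambda b$. If $k_1\ge2$, then*

$$L_\omega\asymp\min\left\{1,\ \frac{k_1}{k_1+k_2}\left[b+\sqrt H\left(\frac{|k_1-k_2|}{k_1+k_2}\,b^2+b^3\right)\right]\right\}.\tag{5}$$

*Proof.* See Appendices A.3 and A.4. ∎

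For fixed rollout lengths and $\beta\le1/H$, this gives the following thresholds as $H\to\infty$.

| Rollout lengths | $L_\omega\to0$ if and only if |
|---|---|
| $k_1=1$ | $\beta=o(H^{-1})$ |
| $k_1=k_2\ge2$ | $\beta=o(H^{-7/6})$ |
| $k_1\ge2,\ k_1\ne k_2$ | $\beta=o(H^{-5/4})$ |

Equal lengths are special for a simple reason. Consider a gamble of variance $\sigma^2$ that the critic regards as fair. Its true mean lies about $\lambda b\sigma^2$ below its apparent mean, which lowers the expected priority by about $\lambda b^2\sigma^2$. Convexity of the exponential raises the expected priority by about $b^2\sigma^2/2$. The two effects cancel exactly when $\lambda=1/2$.

Finally, one step in each direction tolerates an arbitrarily large ratio of priorities.

**Theorem 5.3 (One-Step Rollouts).** *Let $\omega(v)=1+(R-1)v$ with $R>1$. For every $H\ge2$,*

$$\gamma\,\frac{R-1}{4(R+1)}\le L_\omega(H,1,1)\le\frac{R-1}{4(R+1)}.$$

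*Proof.* See Appendix A.5. ∎

## 6 Design Implications

**Stochasticity.** With deterministic transitions, the covariance in (3) is zero. Our lower bounds therefore do not conflict with BMPO's results on deterministic control tasks. Those experiments favor $k_1=k_2$, as (5) does, but our theorem does not explain that observation.

**Replay distribution.** In part 2 of Lemma 5.1, the root is rarely visited. Part 1 shows that a bad fixed point also exists when almost all restarts lead to the root.

**Corrections.** By Theorem 5.1, reshaping a fixed priority cannot repair multi-step bidirectional rollouts. Two standard devices do restore $\tilde p=p$ in our setting. One weights each rollout by $1/w(s_0)$, which also undoes the prioritization in expectation. The other uses backward steps only to select $(s,a)$ and then redraws $s'$ from the forward model.

## 7 Conclusion

We have shown that value-based sampling limits bidirectional rollouts even with exact models and on-policy data. The worst case changes sharply between one and two backward steps, and we have determined its order for Boltzmann sampling with $\beta\le1/H$ and $k_1\le\sqrt H$. The results concern fixed points of a tabular critic. Rates for larger $\beta$, the training dynamics and the interaction with model error remain open.

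## A Suboptimality Bounds

### A.1 Proof of Lemma 5.1

For part 1, let $\pi_\tau$ continue with probability $\tau$ wherever it can. The map $V\mapsto\sum_a\pi_\tau Q$ is continuous and preserves the unit cube. Brouwer's theorem gives a fixed point $V_\tau$, and we check greediness at the end. For part 2, let $(\pi_\tau,V_\tau)$ be any $\tau$-greedy fixed points.

By compactness, it suffices to identify the limit along any subsequence on which $\pi_\tau$, $V_\tau$ and the corresponding $f$ converge.

**Terminal and waiting states.** The ratio $\tilde p/p$ is at most $\omega(1)/\omega(0)$. In the limit these states are therefore absorbing under both laws, and $V$ equals their reward. At a terminal state with reward $x$, we have $u=\omega(x)$.

**The past of a decision state.** Let $\Lambda$ be the stationary probability of a restart in one step. The stationary flow from $s^\circ$ into $s$ is $\Lambda\nu(s)$. The flow into $s$ from other decision states is at most $\Lambda\nu(\text{earlier layers})$. In part 1 it is also at most $\tau\Lambda$.

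In every case, $P^\leftarrow(s,s^\circ)\to1$. Also $P^\leftarrow(s^\circ,s^\circ)=1-\tau$. For $k_2\ge1$, the limit thus satisfies

$$f(s)=\frac{\omega(V(s))+(k_2-1)\omega(v_s)}{k_2}.$$

By (3),

$$Q(s,\mathrm{exit})=(1-\gamma)v_s+\gamma\mathbb EX_s+\frac{\gamma\lambda\,\mathrm{Cov}(X_s,\omega(X_s))}{\lambda\mathbb E\omega(X_s)+(1-\lambda)f(s)}=:G_s(V(s)).$$

The covariance is nonnegative, so $G_s$ is nonincreasing. It is constant if $k_2=0$. Fairness gives $G_s(v_s)=v_s$.

**Induction from the last layer.** Suppose that each state $s'$ in the next layer exits with probability one and has $V(s')=v_{s'}$. Then $u(s')=U_{s'}$, and (4) gives $Q(s,\mathrm{continue})<v_s$ whenever that action exists.

In part 1, $V(s)=G_s(V(s))$. In part 2, $V(s)$ is the largest available $Q$-value. In either case:

- If $V(s)>v_s$, all available $Q$-values are at most $v_s$, a contradiction.
- If $V(s)<v_s$, then $V(s)\ge G_s(V(s))\ge v_s$, a contradiction.

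Hence $V(s)=v_s$. Exit is the unique maximizer, and it has probability one in the limit. This completes the induction.

In part 1, exit is therefore the maximizer for all small $\tau$, so $\pi_\tau$ is $\tau$-greedy. True values are continuous in the transitions and the policy, so the loss at the root tends to $\Delta$. ∎

### A.2 Proof of Theorem 5.1

Here $0<\lambda<1$.

**A fair gamble that changes the expected priority.** Call $v\in(0,1)$ *exceptional* if $\mathbb E\omega(X)=\omega(v)$ for every two-point $X$ that is fair at $v$. At such a point, comparing this equation with the fairness equation shows that

$$\frac{\omega(x)-\omega(v)}{(\lambda\omega(x)+(1-\lambda)\omega(v))(x-v)}$$

takes the same value at any two points on opposite sides of $v$. It is therefore a constant $c>0$ for $x\neq v$, and

$$\omega(x)=\omega(v)\frac{1+(1-\lambda)c(x-v)}{1-\lambda c(x-v)}.$$

The zero $x_0$ and pole $x_\infty$ of this rational function satisfy $v=(1-\lambda)x_0+\lambda x_\infty$. Both are determined by $\omega$, so at most one point is exceptional.

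Fix $\alpha\in(0,1/3)$. Choose a nonexceptional point in $(0,\alpha)$ and a pair $\{y,x\}$ witnessing this. By continuity, there are $d>0$ and a nondegenerate interval $I=[v',v'']\subset(0,\alpha)\cap(y,x)$ with the following property. For all $v\in I$, the fair law on $\{y,x\}$ has $|\mathbb E\omega(X)-\omega(v)|\ge d$, and the difference has constant sign.

**The graph.** Let $v_i=v'+i(1-v')/n$ for $0\le i\le n$, and let $j$ be the largest index with $v_j\in I$. The root has level $v_j$. Layer $t\ge1$ has states $(t,i,\pm)$ of level $v_i$. For $t<T$ and $0<i<n$, continuing leads to $(t+1,i+1,+)$ or $(t+1,i-1,-)$ with odds $o_i:1$.

At levels in $I$, give the gamble to the $+$ states if it lowers the expected priority, and to the $-$ states otherwise. All remaining states, including the root, have sure exits. Writing $U_i^\pm$ for $U_{(t,i,\pm)}$, we obtain

$$U_i^-\ge\omega(v_i)\ge U_i^+\quad\text{for all }i.$$

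Since $(k_1-1)/k_1\ge1/2$ and $\omega$ is uniformly continuous, for large $n$ we also have $U_{i-1}^--U_{i+1}^+\ge d/3$ when $0<i<j$. Set

$$o_i=1+\frac{\lambda d}{4\omega(1)}\quad(0<i<j),\qquad o_i=\frac{\omega(v_{i-1})}{\omega(v_{i+1})}\quad(j\le i<n).$$

In both ranges, for all $F\in[\omega(0),\omega(1)]$,

$$o_i\big(\lambda U^+_{i+1}+(1-\lambda)F\big)<\lambda U^-_{i-1}+(1-\lambda)F.$$

Strictness in the second range uses $o_i<1$ and $\lambda<1$. This is condition (4).

**The value of continuing.** Let $\rho_l=\prod_{i=1}^l o_i^{-1}$, with $\rho_0=1$. Without the time limit, the gambler's ruin formula gives

$$\Pr_j(\text{hit }0\text{ before }n)=\frac{\sum_{l=j}^{n-1}\rho_l}{\sum_{l=0}^{n-1}\rho_l}\le n\left(\frac{\omega(1)}{\omega(0)}\right)^2\left(1+\frac{\lambda d}{4\omega(1)}\right)^{-(j-1)}.$$

Here we used that the factors with $i\ge j$ telescope. Since $j$ grows linearly in $n$, the bound is below $\alpha$ for large $n$.

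Now choose $T$ so that level $v_n=1$ is reached by time $T$ with probability at least $1-2\alpha$. The graph does not depend on $H$, and

$$\Delta\ge\gamma^T(1-2\alpha)-\alpha.$$

Apply Lemma 5.1, let $H\to\infty$, and then let $\alpha\to0$. ∎

### A.3 Lower Bound in Theorem 5.2

Put $\kappa=|1-2\lambda|b^2+b^3$. For the Boltzmann priority, $v+Y$ is fair at $v$ exactly when

$$\mathbb EY=-\lambda\,\mathbb E[(e^{bY}-1)Y].\tag{6}$$

This condition does not involve $v$. If $|Y|\le0.4$, it implies $-\mathbb EY\le0.16\,e^{0.4}\lambda b\le\lambda b/4$.

**The term $\lambda b$.** Let $Y\in\{\pm0.4\}$ satisfy (6), so that $-\mathbb EY\ge0.16\,e^{-0.4}\lambda b$. Give the root level $1/2$ and exit $1/2+Y$. Let continuing lead deterministically to a state of level $1/2-\alpha$ with a sure exit. Condition (4) holds for every small $\alpha>0$. Letting $\alpha\to0$ gives

$$L_\omega\ge-\gamma\,\mathbb EY\gtrsim\lambda b.\tag{7}$$

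**The term $\lambda\kappa\sqrt H$.** Suppose $k_1\ge2$. Lemma B.1 gives $Y$ satisfying (6), with $|Y|\le0.4$ and $|\mathbb Ee^{bY}-1|\ge c_0\kappa$. Label the variables $Y$ and $0$ as $Y^+$ and $Y^-$ so that $\mathbb Ee^{bY^+}<\mathbb Ee^{bY^-}$. Define

$$\eta=\frac{c_0\lambda\kappa}{36},\qquad m=\left\lfloor\min\{\sqrt H,1/\eta\}\right\rfloor,\qquad g=\frac1{40m}.$$

Then $\eta\le1/18$ and $\eta m\asymp\min\{1,\lambda\kappa\sqrt H\}$. If $\eta m<90\lambda b$, inequality (7) already suffices. Assume the opposite.

Use states $(t,i,\pm)$ with $1\le t\le m^2$ and $|i|\le4m$. Their levels are $v=1/2+ig\in[0.4,0.6]$ and their exits are $v+Y^\pm$. The root has $t=i=0$ and a sure exit. For $t<m^2$ and $|i|<4m$, continuing leads to $(t+1,i\pm1,\pm)$ with probability $(1\pm\eta)/2$.

At level $v$ we have $U^\pm=e^{bv}a^\pm\le e$, where $a^\pm$ do not depend on $v$ and $a^--a^+\ge c_0\kappa/2$. The two successors of any state therefore satisfy

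$$U_{\rm down}-U_{\rm up}\ge c_0\kappa/2-6bg\ge c_0\kappa/4.$$

The last step is equivalent to $\eta m\ge\lambda b/60$. In (4), the downward weight thus exceeds the upward weight by a factor greater than $1+c_0\lambda\kappa/12=1+3\eta$. Since $(1+\eta)/(1-\eta)\le1+3\eta$, the graph is deceptive.

Consider the policy that continues as long as it can, and let $\theta$ be its exit time. Write $i_t$ and $v_t$ for its index and level at time $t$, and $X$ for the outcome of its exit. Summation by parts shows that its value in $M_0$ is

$$\frac12+\mathbb E\sum_{t<\theta}\gamma^{t+1}(v_{t+1}-v_t)+\mathbb E\big[\gamma^{\theta+1}(X-v_\theta)\big].$$

Each increment has conditional mean $g\eta$, and the last term is at least $-\lambda b/4$.

By Kolmogorov's inequality, the unstopped walk satisfies $\max_{t\le m^2}|i_t-\eta t|<3m$ with probability at least $8/9$. Since $\eta m^2\le m$, this event implies $\theta=m^2$. Also $\gamma^{m^2}\ge\gamma^H\ge1/4$. Hence

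$$\Delta\ge g\eta\cdot\frac89\cdot\frac{m^2}4-\frac{\lambda b}4=\frac{\eta m}{180}-\frac{\lambda b}4\ge\frac{\eta m}{360}.$$

Together with (7) and Lemma 5.1, this proves the lower bound. ∎

### A.4 Upper Bound in Theorem 5.2

Take a $\zeta$-greedy fixed point with $\zeta\le1/H$. Let $D=\|u-w\|_\infty$ and $\sigma^2(s,a)=\mathrm{Cov}_{s,a}(V,V)$. Since $Z\ge1$ and $\omega$ is $3b$-Lipschitz,

$$\xi:=|\tilde pV-pV|\le\lambda(3b\sigma^2+D\sigma).$$

Fix any policy $\pi'$ and starting state. Under the true dynamics, put

$$\Xi=\mathbb E\sum_t\gamma^t\xi(s_t,a_t),\qquad S=\mathbb E\sum_t\gamma^t\sigma^2(s_t,a_t).$$

Cauchy–Schwarz gives

$$\Xi\le3\lambda bS+\lambda D\sqrt{HS}.\tag{8}$$

For every action, $\tilde pV\le Q+1/H\le V+2/H$. With $W=1-V$, it follows that $pW\ge W-2/H-\xi$. Since $W,pW\in[0,1]$,

$$\sigma^2=p(W^2)-(pW)^2\le p(W^2)-W^2+4/H+2\xi.$$

The expected discounted sum of $p(W^2)-W^2$ telescopes to at most $1$. Thus $S\le5+2\Xi$.

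Set $x=\lambda(3b+D\sqrt H)$. By (8), $\Xi\le x(5+2\Xi)$, so $\Xi\le10x$ when $x\le1/4$. We now sum the Bellman residuals in (3).

- Along an optimal policy, $Q\le V+\zeta$ gives $V^*\le V+\zeta H+10x$.
- Along $\pi$, the identity $\sum_a\pi Q=V$ gives $V^\pi\ge V-10x$.

The loss is therefore at most $20x+\zeta H$. This also holds trivially when $x>1/4$.

If $k_1=1$, then $D=0$. Otherwise Lemma B.2 and $k_1\le\sqrt H$ give $D\sqrt H\lesssim\kappa\sqrt H+b$. Let $\zeta\to0$. ∎

### A.5 Proof of Theorem 5.3

Take a $\zeta$-greedy fixed point. Here $u=f=w$. The covariance in (3) is nonnegative, so $V^*\le V+\zeta H$. Define the convex function

$$\varphi(v)=\frac{\omega(v)^2-1}{R^2-1}=v-\frac{R-1}{R+1}\,v(1-v)\le v.$$

For a transition, write $v=V(s)$ and $v'=V(s')$. Let $\ell$ be the line meeting $\varphi$ at $v$ and $v'$, or the tangent if they coincide. Its slope is

$$c=\frac{\omega(v)+\omega(v')}{R+1}\in(0,2).$$

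We have $\ell(r)\le r$ for all $r\in[0,1]$. Between $v$ and $v'$ this follows by interpolation, and elsewhere it follows from $\ell\le\varphi$. Consequently,

$$c\,[(1-\gamma)r+\gamma v'-v]=(1-\gamma)\ell(r)+\gamma\varphi(v')-\varphi(v)\le(1-\gamma)r+\gamma\varphi(v')-\varphi(v).$$

By (2), $\tilde p$ is proportional to $c\,p$. The mean of the left side under $p$ is therefore $(\mathbb E_pc)(Q-V)$. Its average under $\pi$ is at least $-2\zeta$, because

$$\sum_a\pi(V-Q)_+=\sum_a\pi(Q-V)_+\le\zeta.$$

Iterating gives $V^\pi\ge\varphi(V)-2\zeta H$. Hence the loss is at most $\frac{R-1}{4(R+1)}+3\zeta H$.

For the lower bound, use the two-layer graph from (7), with $X\in\{0,1\}$ fair at $1/2$ as the root's exit. Fairness gives $\mathbb EX=\frac{R+3}{4(R+1)}$. Therefore $L_\omega\ge\gamma(1/2-\mathbb EX)=\gamma\frac{R-1}{4(R+1)}$. ∎

## B Useful Lemmas

In this section $\omega(v)=e^{bv}$ with $0<b\le1$, and $\kappa=|1-2\lambda|b^2+b^3$.

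**Lemma B.1 (A Skewed Fair Gamble).** *There is an absolute constant $c_0\in(0,1]$ such that some two-point variable $Y$ satisfies (6), $|Y|\le0.4$ and $|\mathbb Ee^{bY}-1|\ge c_0\kappa$.*

*Proof.* Let $G(z)=z(1-\lambda+\lambda e^z)$, so that (6) reads $\mathbb EG(bY)=0$. Let $bY\in\{x,-y\}$, where $(x,y)=(0.4b,0.2b)$ if $\lambda\ge1/2$, and $(x,y)=(0.2b,0.4b)$ otherwise. Condition (6) determines the probabilities through

$$q:=\Pr(bY=x)\,G(x)=\Pr(bY=-y)\,|G(-y)|=\frac{G(x)|G(-y)|}{G(x)+|G(-y)|}\asymp b.$$

With $\chi(z)=(e^z-1)/G(z)$, we have $\mathbb Ee^{bY}-1=q[\chi(x)-\chi(-y)]$. Both values of $\chi$ are of order one, and

$$\frac1{\chi(z)}=C(z)+\left(\lambda-\tfrac12\right)z,\qquad C(z)=\frac z2\coth\frac z2.$$

The function $C$ is even, and $C'(z)\ge z/7$ on $[0,1]$. In

$$\frac1{\chi(x)}-\frac1{\chi(-y)}=\big[C(x)-C(y)\big]+\left(\lambda-\tfrac12\right)(x+y),$$

our choice of $(x,y)$ prevents the two terms from having opposite signs. The sum therefore has magnitude $\gtrsim b^2+|1-2\lambda|b$. Multiplying by $q\,\chi(x)\chi(-y)$ proves the claim. ∎

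**Lemma B.2 (Drift of the Priority).** *If $k_1\le H$ and $\zeta\le1/H$, every $\zeta$-greedy fixed point satisfies*

$$\|u-w\|_\infty\lesssim\kappa+bk_1/H.$$

*Proof.* Write $k=k_1$ and $h=u-w$. For a function $g$ of the state, let $\sigma_g^2(s,a)=\mathrm{Cov}_{s,a}(g,g)$, and put $\sigma=\sigma_V$. For a nonnegative function $\psi$, define

$$\langle\psi\rangle=\max_s\mathbb E_s^\pi\sum_{t<k}\psi(s_t,a_t)$$

under the true dynamics. Put $A=\langle|Pw-w|\rangle$. Telescoping gives $\|P^jw-w\|_\infty\le A$ for $j\le k$, and hence $\|h\|_\infty\le A$.

Let $\delta=\tilde pV-V$. Since $|\delta|\le|Q-V|+1/H$ and $\sum_a\pi|Q-V|\le2\zeta$, we have $\langle|\delta|\rangle\le3k/H$. The true drift of $V$ is

$$m:=pV-V=\delta-\lambda\,\mathrm{Cov}_{s,a}(V,u)/Z.\tag{9}$$

**Step 1: variances.** If $|g|\le B$, then

$$\sum_a\pi\sigma_g^2\le P(g^2)-(Pg)^2\le P(g^2)-g^2+2B|Pg-g|.$$

Summing along a trajectory gives

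$$\langle\sigma_g^2\rangle\le B^2+2B\langle|Pg-g|\rangle.$$

We apply this three times, using $Pu-u=(P^kw-w)/k$.

- For $g=u-1$, we have $B\lesssim b$ and $|Pg-g|\lesssim b/k$. Thus $\langle\sigma_u^2\rangle\lesssim b^2$.
- For $g=V$, equation (9) and Cauchy–Schwarz give $\langle\sigma^2\rangle\lesssim1+b\langle\sigma^2\rangle^{1/2}$. Thus $\langle\sigma^2\rangle\lesssim1$.
- For $g=h$, we may take $B=A$, and $|Ph-h|\le A/k+|Pw-w|$. Thus $\langle\sigma_h^2\rangle\le5A^2$.

**Step 2: cancellation.** Both $w$ and $Z$ equal $1+O(b)$, and $\omega'=b(1+O(b))$. Writing the covariance with two independent copies of the next state gives $\mathrm{Cov}_{s,a}(V,w)=b\sigma^2(1+O(b))$. By (9),

$$m=-\lambda b\sigma^2+O\big(b^2\sigma^2+\sigma\sigma_h+|\delta|\big).$$

Since $\sigma_u\lesssim b$ and $|\delta|\le1$, equation (9) also gives $m^2\lesssim b^2\sigma^2+|\delta|$. Taylor expansion of $e^{b(V(s')-V(s))}$ now yields

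$$\begin{aligned}\frac{pw-w}{w}&=bm+\frac{b^2}2(\sigma^2+m^2)+O\big(b^3(\sigma^2+m^2)\big)\\&=\left(\tfrac12-\lambda\right)b^2\sigma^2+O\big(b^3\sigma^2+b\sigma\sigma_h+b|\delta|\big).\end{aligned}$$

**Step 3: conclusion.** Take absolute values, sum along a trajectory, and use Step 1 with Cauchy–Schwarz. For an absolute constant $C_1$,

$$A\le C_1\big(\kappa+bA+bk/H\big).$$

If $b\le1/(2C_1)$, rearranging proves the lemma. Otherwise $b$ is bounded below by an absolute constant, and $\|h\|_\infty\le e^b-1\lesssim b^3\le\kappa$. ∎
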